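# A Sample Efficient First-order Method for Learning Approximately Dominant-Strategy Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of revenue maximization is known for single-parameter bidders, but remains open for auctions with several multi-parameter bidders. Consider $n$ bidders with $m$ independent parameters each. The goal is an auction that is dominant-strategy incentive compatible (DSIC) up to $\eta$ and earns within $\epsilon$ of the best DSIC auction. Existing methods round the bids and learn the rounded distribution, which takes order $nm/(\epsilon^2\eta)$ samples. We show that $\tilde O(nm/(\epsilon\eta))$ samples suffice for every $\eta\le\epsilon$, with arbitrary Lipschitz valuations and arbitrary feasibility constraints. The method uses reference points and amplified differences resembling those in first-order decentralized bilevel optimization. Sampling error is split into residuals at dyadic scales, and each residual is cancelled by an amplified perturbation of the bids that is rarely applied. In the standard regime $\eta=\epsilon$, the bound improves from $nm/\epsilon^3$ to $\tilde O(nm/\epsilon^2)$, and we prove a matching lower bound. If the seller's cost may depend on the bidders' types, the bound is tight for every $\eta\le\epsilon$. Both statements hold up to a factor $\log^2(1/\epsilon)$.

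## 1 Introduction

Learning an auction from past bids is a basic problem shared by learning theory and economics. The seller sees samples from an unknown distribution of values and commits to a mechanism, to which the bidders respond. When several items are sold to several bidders, optimal mechanisms have no known simple form. Both theoretical and neural approaches therefore search over general mechanisms and tolerate a small incentive to misreport (Gonczarowski and Weinberg 2018; Dütting et al. 2019).

However, the number of samples that this search requires is unknown. Gonczarowski and Weinberg (2018) proved that it is polynomial when the parameters are independent. Guo et al. (2021) showed that $\tilde O(nmK/\epsilon^2)$ samples suffice when each parameter takes $K$ values. Continuous values must first be rounded to $K\approx1/\eta$ points, so the resulting bound is $\tilde O(nm/(\epsilon^2\eta))$. At $\eta=\epsilon$ it is cubic in $1/\epsilon$, whereas the known lower bounds are quadratic. Better distribution learning cannot close the gap, because the bound of Guo et al. is tight for general problems on a finite grid.

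This paper studies the following problem. Given $N$ samples from a product distribution $\mu$ on $[0,1]^{nm}$, find a mechanism $M$ such that

$$
M\text{ is }\eta\text{-DSIC},\qquad \mathbb E_\mu R_M\ \ge\ \sup_{M'\text{ DSIC}}\mathbb E_\mu R_{M'}-\epsilon. \tag{1}
$$

Here $R_M$ is the seller's profit, which equals revenue when there are no costs.

Our approach has parallels with the C²DFB method of Wen et al. (2024) for decentralized bilevel optimization. That method works with compressed residuals relative to a reference point, and it multiplies a small difference by a large penalty parameter. We apply analogous operations to distributions. A coarse component of the sampling error is small, but removing it requires moving bids a long way, which harms incentives. We therefore amplify that component by a factor $\lambda$ and apply the correction with probability $1/\lambda$. The first-order effect on the distribution is unchanged, and the harm to incentives falls by a factor $\lambda$.

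Our contributions are as follows.

- We solve (1) with probability $1-\delta$ from $O\big((nm+\log\frac1\delta)\log^2(\frac1\epsilon)/(\epsilon\eta)\big)$ samples. The algorithm makes polynomially many calls to an optimizer for known product distributions.
- We prove an $\Omega(nm/\epsilon^2)$ lower bound for revenue. Hence the sample complexity at $\eta=\epsilon$ is $\tilde\Theta(nm/\epsilon^2)$.
- With type-dependent costs, we prove an $\Omega(nm/(\epsilon\eta))$ lower bound, which determines the joint dependence on $\epsilon$ and $\eta$.
- In that same setting, we show that the older rate $nm/(\epsilon^2\eta)$ is necessary if approximate truthfulness must hold for every realization of the mechanism's coins.

Section 2 discusses earlier work and Section 3 gives background. Section 4 presents the model and the algorithm, and Section 5 states the guarantees. Section 6 describes the hard instances. All proofs are in the supplementary material.

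## 2 Related work

### 2.1 Learning auctions from samples

For single-parameter bidders, the question posed by Cole and Roughgarden (2014) was settled up to logarithms by Guo, Huang and Zhang (2019). Their proof uses a monotonicity property of revenue. Guo et al. (2021) extended it to all strongly monotone problems. Teng and Wang (2025) used an approximate version to obtain $\tilde\Theta(m/\epsilon^2)$ for item pricing with one unit-demand buyer. Optimal multi-item revenue is not monotone (Hart and Reny 2015), and our proof uses no such property.

Cai and Daskalakis (2017) learn simple multi-bidder auctions that earn a constant fraction of the optimum. Gonczarowski and Weinberg (2018) obtained additive guarantees for Lipschitz valuations and arbitrary outcomes. We use their notion of approximate DSIC, in which utilities are averaged over the mechanism's coins. Brustle, Cai and Daskalakis (2020) treat structured dependence between items. Replacing each bid by a nearby proxy, as in our Lemma 1, is standard in this literature. Balseiro, Besbes and Castro (2024) showed, for a known distribution and one buyer, that randomization is needed to exploit an incentive tolerance fully.

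### 2.2 Residuals and multilevel corrections

Wen et al. (2024) combine the penalty reformulation of Kwon et al. (2023) with compression against a reference point, as in Koloskova, Stich and Jaggi (2019) and Liao et al. (2022). Our design is loosely analogous but uses none of their convergence theorems.

Several other ingredients are classical. Choosing a level at random and dividing its correction by its probability is the device behind randomized multilevel estimators (Rhee and Glynn 2015). Dyadic decompositions are common in empirical optimal transport (Weed and Bach 2019). Optimizing against a divergence ball is distributionally robust optimization (Ben-Tal et al. 2013).

The difficulty specific to auctions is that a correction cannot be a signed weight. It must be a probability distribution, and it must be produced by changing each bid without looking at the other bids. Theorem 1 shows that this is possible.

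## 3 Preliminary

### 3.1 Approximately truthful mechanisms

Let $X$ be any finite set of outcomes. None of our sample bounds depends on $|X|$. Bidder $i$ has a type $t_i\in[0,1]^m$ and a value $v_i(t_i,x)\ge0$ for outcome $x$. The seller has a cost $C(t,x)\in[0,1]$, where $t=(t_1,\dots,t_n)$. These functions are known and extend linearly to lotteries. Revenue maximization is the case $C=0$.

A mechanism $M$ measurably assigns to each profile $t$ a lottery $x(t)$ and payments satisfying $0\le p_i(t)\le v_i(t_i,x(t))$. In particular, it is individually rational. Its profit is

$$R_M(t)=\sum_i p_i(t)-C(t,x(t)).$$

**Definition 1.** A mechanism is $\eta$-DSIC if, for all $i$, $t$ and $t_i'$,

$$v_i(t_i,x(t))-p_i(t)\ \ge\ v_i(t_i,x(t_i',t_{-i}))-p_i(t_i',t_{-i})-\eta .$$

It is *universally* $\eta$-DSIC if it is a mixture of deterministic $\eta$-DSIC mechanisms.

We write $\mathrm{OPT}_\eta(\mu)$ for the supremum of $\mathbb E_\mu R_M$ over $\eta$-DSIC mechanisms on the whole cube. By linearity, mixing $\eta_\ell$-DSIC mechanisms with weights $\gamma_\ell$ gives a $(\sum_\ell\gamma_\ell\eta_\ell)$-DSIC mechanism.

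### 3.2 Amplified differences

Fully first-order bilevel methods recover a derivative as $\lambda$ times the difference between two nearby gradients. The counterpart used here is

$$(1-\gamma)P+\gamma\big(P+\lambda(Q-P)\big)=Q\qquad\text{when }\gamma\lambda=1. \tag{2}$$

Thus a distribution $P$ can be turned into a nearby distribution $Q$ by intervening with small probability $\gamma$. The amplified term may be negative, and it is generally not a product distribution. We will amplify each marginal separately, remove its negative part, and bound the resulting error.

## 4 Learning with a Reference Distribution

### 4.1 Parameter notations

Let $D=nm$. The index $k\in[D]$ denotes a scalar coordinate of a profile, while $i$ denotes a bidder. Fix $0<\eta\le\epsilon\le1/2$. Let $K$ be the power of two in $[9/\eta,18/\eta)$, and set

$$h=\frac1K,\qquad J=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\qquad \theta=\frac{\epsilon}{10^4J^2}.$$

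The multipliers and mixing weights are

$$\lambda_\ell=J2^\ell,\qquad\gamma_\ell=1/\lambda_\ell\quad(1\le\ell\le J),\qquad\gamma_0=1-\sum_{\ell=1}^J\gamma_\ell .$$

They satisfy $\gamma_0>0$ and

$$\sum_{\ell=0}^J\gamma_\ell2^\ell\le2. \tag{3}$$

Divide $[0,1]$ into $K$ cells of length $h$, and identify each cell with its left endpoint. These endpoints form the grid $\mathcal Z$. For $0\le\ell\le J$, partition $\mathcal Z$ into *level-$\ell$ blocks* of $2^\ell$ consecutive cells. Every level has at least two blocks. We identify a product distribution $P$ on $\mathcal Z^D$ with its vector of marginals $(P_k)\in\mathbb R^{DK}$.

### 4.2 System modeling

**Assumption 1.** The distribution $\mu=\mu_1\times\dots\times\mu_D$ is a product distribution on $[0,1]^D$.

**Assumption 2.** For all profiles $s,t$ and all outcomes $x$,

$$\sum_iv_i(t_i,x)\le1,\qquad\sum_i|v_i(t_i,x)-v_i(s_i,x)|\le\|t-s\|_\infty,\qquad|C(t,x)-C(s,x)|\le\|t-s\|_\infty .$$

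***Remark.*** *Assumption 2 fixes the unit of money and gives $|R_M|\le1$. It holds for additive bidders after dividing by $m$, and for unit-demand bidders after dividing by $\min(n,m)$. Any bounded Lipschitz valuations satisfy it after rescaling.*

Let $Q$ be the unknown law of a draw from $\mu$ rounded to the grid. Let $\hat Q_k$ be the empirical law of coordinate $k$ in the $N$ rounded samples. Our *reference point* is the fully supported product distribution $\nu$ with marginals

$$\nu_k=\frac{N\hat Q_k+\mathrm{Unif}(\mathcal Z)}{N+1}.$$

The *residual* of a product distribution $P$ is the tuple of functions $r(P)=(P_k/\nu_k-1)_{k\in[D]}$. For a tuple $g=(g_k)$, the *compressor* $A_\ell$ replaces each $g_k$ by its $\nu_k$-average on every level-$\ell$ block. Thus $A_0$ is the identity and $A_\ell A_{\ell-1}=A_\ell$.

We measure residuals with the Huber function, which tolerates cells of very small mass:

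$$\psi(y)=\begin{cases}y^2,&|y|\le\frac12,\\|y|-\frac14,&|y|>\frac12,\end{cases}\qquad\qquad\Psi(g)=\sum_{k=1}^D\mathbb E_{\nu_k}\psi(g_k).$$

**Definition 2.** The confidence set is

$$\mathcal U=\big\{P:\ \Psi(A_\ell\,r(P))\le2^{-\ell}\theta\ \text{ for }\ell=0,\dots,J\big\}.$$

As a set of marginal vectors, $\mathcal U$ is compact and convex, and it contains $\nu$.

### 4.3 Algorithm design

The algorithm accepts a benchmark tolerance $\eta_0\ge0$. Problem (1) is the case $\eta_0=0$. Let $\mathcal M$ be the polytope of $(\eta_0+6h)$-DSIC mechanisms on the grid $\mathcal Z^D$.

The outer loop searches $\mathcal U$ for an unfavorable distribution by projected gradient steps. The inner problem is ordinary auction design for a known product distribution.

> **Algorithm 1: Learning the mechanism**
>
> Form $\nu$ and $\mathcal U$ from the samples. Set $P^1=\nu$ and $T=\lceil800D^2K/\epsilon^2\rceil$.
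>
> For $\tau=1,\dots,T$:
> 1. Choose $M_\tau\in\arg\max_{M\in\mathcal M}\mathbb E_{P^\tau}R_M$.
> 2. Compute $G^\tau_k(a)=\mathbb E_{z\sim\nu}[R_{M_\tau}(z)\mid z_k=a]$ for $k\in[D]$ and $a\in\mathcal Z$.
> 3. Let $P^{\tau+1}$ be the Euclidean projection of $P^\tau-\sqrt{2/(KT)}\,G^\tau$ onto $\mathcal U$.
>
> Let $\bar M$ be the uniform mixture of $M_1,\dots,M_T$. Output the mechanism that rounds bids to the grid, runs $\bar M$, and caps each payment at the bidder's reported value for the resulting lottery.

The analysis must show that the inner problem has a good solution for every $P\in\mathcal U$. Algorithm 2 constructs the distributions used to certify this. It appears only in the proof, so it may depend on $Q$.

> **Algorithm 2: Amplifying the residual from $P$ to $Q$**
>
> Set $g=r(Q)-r(P)$ and $V^0=P$. For $\ell=1,\dots,J$:
> 1. Compress: $d^\ell=A_{\ell-1}g-A_\ell g$.
> 2. Amplify: $u^\ell=r(P)+\lambda_\ell d^\ell$.
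> 3. For each $k$ and each level-$\ell$ block $B$, distribute the mass $P_k(B)$ over $B$ in proportion to $\nu_k\,(1+u^\ell_k)_+$. Call the resulting marginal $V^\ell_k$.
>
> Output the product distributions $V^0,\dots,V^J$.

Since $V^\ell$ and $P$ have the same block masses, one can pass from $P$ to $V^\ell$ by moving each coordinate at most $2^\ell h$. If level $\ell$ is used with probability $\gamma_\ell$, the expected movement is at most $2h$ by (3).

## 5 Sample complexity analysis

### 5.1 Value function framework

Define the inner value function and the linearized profit:

$$F(P)=\max_{M\in\mathcal M}\mathbb E_PR_M,\qquad \mathcal L_M(P)=\mathbb E_\nu\Big[R_M\Big(1+\sum_kr_k(P)\Big)\Big].$$

Up to logarithms, members of $\mathcal U$ can be $\sqrt\epsilon$ apart in total variation. We therefore cannot rely on uniform convergence at accuracy $\epsilon$. We show instead that $F$ is large throughout $\mathcal U$, and that $\mathcal L_M$ approximates the profit to second order. Since $\mathcal L_M$ is affine in the marginals, the outer loop then finds one mechanism that works for all of $\mathcal U$.

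### 5.2 Main results

The first lemma bounds the effect of perturbing bids.

**Lemma 1.** Let $M=(x,p)$ be $\eta'$-DSIC on the cube or on the grid. Replace each reported coordinate $t_k$ independently by a proxy $s_k$ whose law depends only on $k$ and $t_k$. Suppose that $s$ lies in the domain of $M$ and that $\|s-t\|_\infty\le\rho$ always. Then

$$x'(t)=\mathbb E\,x(s),\qquad p'_i(t)=\mathbb E\min\{p_i(s),v_i(t_i,x(s))\}$$

defines an $(\eta'+3\rho)$-DSIC mechanism $M'$ with $R_{M'}(t)\ge\mathbb E R_M(s)-2\rho$.

The next lemma is the only place where the randomness of the samples enters.

**Lemma 2.** If $N\ge16K(D+\ln(1/\delta))/\theta$, then $Q\in\mathcal U$ with probability at least $1-\delta$.

Our main technical result is a version of (2) for product distributions.

**Theorem 1.** Let $P,Q\in\mathcal U$. The output of Algorithm 2 satisfies $V^\ell_k(B)=P_k(B)$ for every $k$ and every level-$\ell$ block $B$. Moreover, as distributions on $\mathcal Z^D$,

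$$\Big\|\sum_{\ell=0}^J\gamma_\ell V^\ell-Q\Big\|_1\le708J^2\theta+2\sqrt{2^{-J}\theta}\le\frac\epsilon{10}.$$

Together with Lemma 1, it gives a lower bound on the inner value.

**Lemma 3.** If $Q\in\mathcal U$, then $F(P)\ge\mathrm{OPT}_{\eta_0}(\mu)-\epsilon/10-4h$ for every $P\in\mathcal U$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\eta\le\epsilon\le1/2$. The output of Algorithm 1 is always $(\eta_0+\eta)$-DSIC on $[0,1]^{nm}$. With

$$N=O\left(\frac{(nm+\log(1/\delta))\log^2(1/\epsilon)}{\epsilon\,\eta}\right)$$

samples, its expected profit is at least $\mathrm{OPT}_{\eta_0}(\mu)-\epsilon$ with probability at least $1-\delta$.

The learner can also compete with mechanisms that have the same tolerance as its own output.

**Corollary 1.** For $\eta\in(0,1]$ and $\epsilon\le1/2$, an $\eta$-DSIC mechanism with profit at least $\mathrm{OPT}_\eta(\mu)-3\epsilon$ can be learned from $\tilde O(nm/(\epsilon^2\eta))$ samples.

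## 6 Lower bounds

**Theorem 3.** Let $n,m\ge1$ and $0<\eta\le\epsilon\le10^{-5}$. In each case below there are valuations and costs satisfying Assumption 2 for which any learner that solves (1) with probability $9/10$, on every product distribution, needs the stated number of samples.

| | Objective | Required incentive guarantee | Samples |
|---|---|---|---|
| (a) | Revenue ($C=0$) | $\eta$-DSIC | $\Omega(nm/\epsilon^2)$ |
| (b) | Profit | $\eta$-DSIC | $\Omega(nm/(\epsilon\eta))$ |
| (c) | Profit | universally $\eta$-DSIC | $\Omega(nm/(\epsilon^2\eta))$ |

All three bounds hold even if the benchmark is restricted to deterministic DSIC mechanisms.

### 6.1 Revenue maximization

For (a), each coordinate is nonzero with probability $1/(2D)$. A bias of order $\epsilon$ determines whether its low type should be served. The learner must recover most of these $D$ biases. For $m=1$ the instance is an ordinary single-item auction, for which the rate is already known (Guo, Huang and Zhang 2019).

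### 6.2 Type-dependent costs

For (b) and (c), each coordinate has one type that is profitable to serve and $\Theta(1/\eta)$ pairs of types that are costly to serve. Every offer to the profitable type attracts one member of each pair, and the seller chooses which. The seller must therefore learn the rarer member of most pairs. Incentive slack lets a lottery turn away a fixed fraction of the attracted types. A deterministic mechanism cannot do this, which explains the extra factor $1/\epsilon$ in (c).

## 7 Conclusion

Amplified residuals remove the cost of discretization from learning approximately DSIC auctions. For Lipschitz valuations, the sample complexity of revenue maximization at $\eta=\epsilon$ is $\tilde\Theta(nm/\epsilon^2)$. With type-dependent costs, it is $\tilde\Theta(nm/(\epsilon\eta))$ for all $\eta\le\epsilon$.

Some questions remain. The upper and lower bounds differ by a factor $\log^2(1/\epsilon)$. For pure revenue with $\eta\ll\epsilon$, we improve the upper bound but do not match it. Special classes, such as additive valuations, may have a better dependence on $m$. Finally, as in earlier work on this model, we do not solve the known-distribution problem in polynomial time.

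---

# Supplementary Material

Appendix A lists conventions and cited results. Appendix B proves the upper bound, and Appendix C proves the lower bounds.

## A Notations

For functions on $\mathcal Z^D$, the norm $\|\cdot\|_q$ is that of $L^q(\nu)$. A component $g_k$ is regarded as a function of coordinate $k$, so different components are independent under $\nu$. The $\ell_1$ distance between two distributions equals the $L^1(\nu)$ distance between their densities. A product distribution $P$ has density $\prod_k(1+r_k(P))$.

We write $\theta_\ell=2^{-\ell}\theta$ and $H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. This quantity is at most $2$, is convex in each argument, and is at most $\mathrm{KL}(p\|q)$.

We use two published results.

**Fact 1** (Agrawal 2020). If $\hat p$ is the empirical law of $N$ independent draws from a law $p$ on $b$ points, then for $0\le s<N$,

$$\mathbb E\exp\big(s\,\mathrm{KL}(\hat p\|p)\big)\le(1-s/N)^{-(b-1)}.$$

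**Fact 2** (Zinkevich 2003, with a fixed step). Consider a compact convex set of diameter at most $\Lambda$ and any sequence of affine losses with gradient norms at most $\Gamma$. Projected gradient descent with step $\Lambda/(\Gamma\sqrt T)$ has average regret at most $\Lambda\Gamma/\sqrt T$ against every point of the set.

## B Proofs

### B.1 Propositions

**Proposition 1.** The function $\psi$ is even, convex and 1-Lipschitz. It also satisfies:

1. $\psi(\lambda y)\le\lambda^2\psi(y)$ for $\lambda\ge1$;
2. $\psi(y+y')\le2\psi(y)+2\psi(y')$;
3. $(-1-y)_+\le\psi(y)$;
4. $\psi(y-1)\le5(\sqrt y-1)^2$ for $y\ge0$.

*Proof.* The first sentence and item 3 follow from the definition. Item 1 follows by scaling $a$ in the identity $\psi(y)=\min_a\{a^2+|y-a|\}$. Item 2 follows from convexity and item 1 with $\lambda=2$.

For item 4, if $y\le3/2$ then $\psi(y-1)\le(y-1)^2$ and $(\sqrt y+1)^2\le5$. If $y>3/2$, then

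$$5(\sqrt y-1)^2-(y-5/4)=(2\sqrt y-5/2)^2\ge0.\qquad\blacksquare$$

**Proposition 2.** Suppose $\mathbb E_{\nu_k}g_k=0$ for every $k$. Then

$$\Big\|\sum_kg_k\Big\|_1\le\sqrt{\Psi(g)}+2\Psi(g). \tag{4}$$

If also $g_k\ge-1$ for every $k$, then

$$\Big\|\prod_k(1+g_k)-1-\sum_kg_k\Big\|_1\le4\Psi(g). \tag{5}$$

*Proof.* Let $c_k$ be $g_k$ clipped to $[-1/2,1/2]$. Put $a_k=c_k-\mathbb Ec_k$ and $b_k=g_k-a_k$, and define

$$S=\sum_k\mathbb Ea_k^2,\qquad S'=\sum_k\mathbb E|g_k-c_k|.$$

Since $\psi(g_k)=c_k^2+|g_k-c_k|$, we have $S+S'\le\Psi(g)$. Since $b_k=(g_k-c_k)-\mathbb E(g_k-c_k)$, we have $\sum_k\|b_k\|_1\le2S'$. Independence gives $\|\sum_ka_k\|_2=\sqrt S$. This proves (4).

For (5), both $1+a_k$ and $1+g_k$ are probability densities. Replacing one factor at a time gives

$$\Big\|\prod_k(1+g_k)-\prod_k(1+a_k)\Big\|_1\le2S'.$$

Let $Y=\prod_k(1+a_k)-1-\sum_ka_k$. Products of the $a_k$ over distinct index sets are orthogonal. If $S\le1$, this gives

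$$\|Y\|_2^2=\prod_k(1+\mathbb Ea_k^2)-1-S\le e^S-1-S\le S^2.$$

If $S>1$, then $\|Y\|_1\le2+\sqrt S\le3S$. In both cases the left side of (5) is at most $2S'+3S+2S'\le4\Psi(g)$. $\blacksquare$

In particular, since $|R_M|\le1$,

$$|\mathbb E_PR_M-\mathcal L_M(P)|\le4\theta\qquad\text{for all }P\in\mathcal U,\ M\in\mathcal M. \tag{6}$$

### B.2 Lemmas for proxies and sampling

**Proof of Lemma 1.** The new payments lie between zero and the reported value for the new lottery, so $M'$ is a mechanism. Since $p_i(s)\le v_i(s_i,x(s))$, the cap lowers payment $i$ by at most $|v_i(s_i,x(s))-v_i(t_i,x(s))|$. These reductions sum to at most $\rho$. The cost changes by at most $\rho$. This proves the profit bound.

Now let bidder $i$ have type $t_i$ and report $t_i'$. Draw a proxy $s_i$ for $t_i$ and a proxy $s_i'$ for $t_i'$. The law of $s_{-i}$ does not depend on this bidder's report, so we use the same $s_{-i}$ in both cases. Write $s'=(s_i',s_{-i})$. The utility of the misreport is at most

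$$
\begin{aligned}
\mathbb E[v_i(t_i,x(s'))-p_i(s')]+\rho
&\le\mathbb E[v_i(s_i,x(s'))-p_i(s')]+2\rho\\
&\le\mathbb E[v_i(s_i,x(s))-p_i(s)]+\eta'+2\rho\\
&\le\mathbb E[v_i(t_i,x(s))-p_i(s)]+\eta'+3\rho .
\end{aligned}
$$

The last expectation is at most the truthful utility in $M'$. $\blacksquare$

**Proof of Lemma 2.** Fix a level $\ell$, and let $b=K2^{-\ell}\ge2$ be its number of blocks. In this proof, a superscript $\ell$ denotes the induced law on blocks.

The empirical marginals are independent by Assumption 1. Apply Fact 1 with $s=N/2$, and then Markov's inequality. With probability at least $1-\delta/b$,

$$\sum_k\mathrm{KL}(\hat Q_k^\ell\|Q_k^\ell)\le\frac2N\Big(Db\ln2+\ln\frac b\delta\Big).$$

Convexity gives $H^2(\nu_k^\ell,Q_k^\ell)\le H^2(\hat Q_k^\ell,Q_k^\ell)+2/N$. Using $\ln b\le b/e$ and $2D\le Db$, we obtain

$$\sum_kH^2(\nu_k^\ell,Q_k^\ell)\le\frac{3.2\,b\,(D+\ln(1/\delta))}N .$$

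On a block $B$, component $k$ of $A_\ell r(Q)$ equals $Q_k(B)/\nu_k(B)-1$. Proposition 1(4) therefore yields

$$\Psi(A_\ell r(Q))\le\frac{16b\,(D+\ln(1/\delta))}N\le\theta_\ell .$$

The numbers $b$ are distinct powers of two, each at least $2$. Hence the failure probabilities sum to at most $\delta$. $\blacksquare$

### B.3 Proof of Theorem 1

*Size of the amplified residuals.* Since $P,Q\in\mathcal U$, Proposition 1 gives, in turn,

$$\Psi(A_\ell g)\le4\theta_\ell,\qquad\Psi(d^\ell)\le8\theta_{\ell-1}+8\theta_\ell=24\theta_\ell,\qquad\Psi(u^\ell)\le2\theta+48\lambda_\ell^2\theta_\ell .$$

Because $\gamma_\ell\lambda_\ell^2\theta_\ell=J\theta$, it follows that

$$\sum_{\ell=1}^J\gamma_\ell\Psi(u^\ell)\le2(1-\gamma_0)\theta+48J^2\theta. \tag{7}$$

*Removing negative mass.* Fix $\ell\ge1$, a coordinate $k$, and a level-$\ell$ block $B$. Since $A_\ell d^\ell=0$, the signed measure $\nu_k(1+u_k^\ell)$ has total mass $P_k(B)$ on $B$. If its negative part has mass $w$ there, then its positive part has mass $P_k(B)+w$.

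Step 3 of Algorithm 2 is therefore well defined: if the positive part vanishes, there is no mass to distribute. The step preserves the block mass and changes the measure on $B$ by $2w$ in $\ell_1$. By Proposition 1(3),

$$\sum_k\|r_k(V^\ell)-u_k^\ell\|_1\le2\Psi(u^\ell).$$

As $\psi$ is 1-Lipschitz, $\Psi(r(V^\ell))\le3\Psi(u^\ell)$. Applying (5) to $r(V^\ell)$ gives

$$\Big\|\frac{V^\ell}\nu-1-\sum_ku_k^\ell\Big\|_1\le12\Psi(u^\ell)+2\Psi(u^\ell)=14\Psi(u^\ell). \tag{8}$$

*Cancellation of the linear terms.* Since $\gamma_\ell\lambda_\ell=1$ and the $d^\ell$ telescope,

$$\gamma_0\,r(P)+\sum_{\ell=1}^J\gamma_\ell u^\ell=r(P)+g-A_Jg=r(Q)-A_Jg. \tag{9}$$

Apply (5) to $P$ and $Q$, inequality (8) to each $V^\ell$, and inequality (4) to $A_Jg$. Together with (9), these give

$$\Big\|\sum_{\ell=0}^J\gamma_\ell V^\ell-Q\Big\|_1\le4\gamma_0\theta+14\sum_{\ell=1}^J\gamma_\ell\Psi(u^\ell)+4\theta+2\sqrt{\theta_J}+8\theta_J .$$

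By (7) and $\theta_J\le\theta/2$, the right side is at most

$$36\theta+672J^2\theta+2\sqrt{\theta_J}\le708J^2\theta+2\sqrt{\theta_J}.$$

Finally, $J^2\theta=10^{-4}\epsilon$ and $\theta_J\le10^{-4}\epsilon^2$. The bound is thus at most $0.0708\epsilon+0.02\epsilon<\epsilon/10$. $\blacksquare$

### B.4 Lemma for the inner problem

**Proof of Lemma 3.** Let $M^*$ be any $\eta_0$-DSIC mechanism on the cube, and run Algorithm 2 on $P$ and $Q$. For each level $\ell$, map a grid report $z$ to a proxy $s$ in two steps, independently across coordinates.

1. Draw $z_k'$ from $V_k^\ell$ conditioned on the level-$\ell$ block containing $z_k$. If that block has zero mass, set $z_k'=z_k$.
2. Draw $s_k$ from $\mu_k$ conditioned on the cell $z_k'$. If that cell has zero mass, set $s_k=z_k'$.

Then $\|s-z\|_\infty\le2^\ell h$. Apply Lemma 1 to $M^*$ with these proxies, and mix the resulting grid mechanisms with weights $\gamma_\ell$. By (3), the mixture $M$ is $(\eta_0+6h)$-DSIC, so $M\in\mathcal M$.

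Let $\bar R(z')=\mathbb E[R_{M^*}(s)\mid z']$, as defined by the second step. This function does not depend on $\ell$. It satisfies $|\bar R|\le1$ and $\mathbb E_Q\bar R=\mathbb E_\mu R_{M^*}$.

If $z\sim P$ and level $\ell$ is used, then $z'\sim V^\ell$, because the block masses agree and the coordinates are independent. Lemma 1, inequality (3) and Theorem 1 give

$$\mathbb E_PR_M\ge\sum_{\ell=0}^J\gamma_\ell\,\mathbb E_{V^\ell}\bar R-4h\ge\mathbb E_\mu R_{M^*}-\frac\epsilon{10}-4h .$$

Take the supremum over $M^*$. $\blacksquare$

### B.5 Proof of Theorem 2

The mixture $\bar M$ belongs to $\mathcal M$. By Lemma 1 with $\rho=h$, the output is $(\eta_0+9h)$-DSIC and has expected profit at least $\mathbb E_QR_{\bar M}-2h$. Since $9h\le\eta$, the incentive claim holds for every sample.

Take $N=\lceil16K(D+\ln(1/\delta))/\theta\rceil$, which has the stated order. By Lemma 2, we may assume that $Q\in\mathcal U$.

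The linearized profit can be written as

$$\mathcal L_{M_\tau}(P)=\langle G^\tau,P\rangle-(D-1)\,\mathbb E_\nu R_{M_\tau}.$$

Its gradient has norm at most $\sqrt{DK}$, and $\mathcal U$ has diameter at most $\sqrt{2D}$. By Fact 2, the average regret of the outer loop is at most $D\sqrt{2K/T}\le\epsilon/20$. Using (6) twice and then Lemma 3,

$$
\begin{aligned}
\mathbb E_QR_{\bar M}
&\ge\frac1T\sum_\tau\mathcal L_{M_\tau}(Q)-4\theta\\
&\ge\frac1T\sum_\tau\mathcal L_{M_\tau}(P^\tau)-4\theta-\frac\epsilon{20}\\
&\ge\frac1T\sum_\tau F(P^\tau)-8\theta-\frac\epsilon{20}\\
&\ge\mathrm{OPT}_{\eta_0}(\mu)-\frac{3\epsilon}{20}-8\theta-4h .
\end{aligned}
$$

Since $h\le\epsilon/9$, the total loss is at most $3\epsilon/20+8\theta+6h<\epsilon$. $\blacksquare$

**Proof of Corollary 1.** Mix any $\eta$-DSIC mechanism with a constant outcome at zero prices, giving the latter weight $\epsilon$. This shows that $\mathrm{OPT}_{(1-\epsilon)\eta}\ge\mathrm{OPT}_\eta-2\epsilon$. Apply Theorem 2 with benchmark tolerance $(1-\epsilon)\eta$ and additional tolerance $\epsilon\eta$. $\blacksquare$

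## C Proof of Theorem 3

We call the benchmark's expected profit minus the learner's expected profit the *deficit*. All three parts use the following form of Assouad's argument.

**Proposition 3.** Consider product distributions indexed by a vector of signs $\sigma$. Suppose that each sign $\sigma_a$ controls its own pair of points in one marginal, giving them masses $w(1\pm\sigma_a\beta)/2$. Assume that $\beta\le1/3$ or $\beta=1$.

From $N$ samples, a learner produces weights $f_a(+1),f_a(-1)\ge0$ with sum at most $1$. Let $Z$ be the average over $a$ of $1-f_a(\sigma_a)$. If $N\le1/(6w\beta^2)$, then for some $\sigma$ we have $\Pr(Z\ge1/8)\ge1/7$.

*Proof.* Flip one sign and keep the others fixed. If $\beta\le1/3$, the relative entropy per sample is $w\beta\ln\frac{1+\beta}{1-\beta}\le3w\beta^2$. By Pinsker's inequality, the laws of the full sample are within $1/2$ in total variation. If $\beta=1$, their distance is at most $Nw\le1/2$.

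Hence $\mathbb E_+f_a(+1)+\mathbb E_-f_a(-1)\le3/2$. For uniformly random signs this gives $\mathbb EZ\ge1/4$. Since $Z\le1$, we get $\Pr(Z\ge1/8)\ge1/7$, and some fixed $\sigma$ attains at least this probability. $\blacksquare$

### C.1 Revenue: part (a)

*Instance.* There is a null outcome and one outcome for each coordinate $k=(i,j)$. Outcome $(i,j)$ is valued only by bidder $i$, at

$$\tfrac13\Big(t_{ij}-2\max_{j'\ne j}t_{ij'}\Big)_+ ,$$

where an empty maximum is zero. Assumption 2 holds with $C=0$. Every type has at most one outcome of positive value, which we call its desired outcome. For the calculation we multiply all money by $3$.

Let $\beta=300\epsilon$. Coordinate $k$ equals $1/2$ with probability $(1+\sigma_k\beta)/(4D)$, equals $1$ with probability $(1-\sigma_k\beta)/(4D)$, and is zero otherwise.

Let $L_k$ and $H_k$ be the bidder types whose only nonzero coordinate is $k$, with values $1/2$ and $1$ respectively. Every other type in the support values all outcomes at zero and so pays nothing.

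*Revenue of any mechanism.* Fix the other bids. Let $x_L$ and $x_H$ be the probabilities of outcome $k$ at reports $L_k$ and $H_k$. Individual rationality and the incentive constraint from $H_k$ to $L_k$ give

$$p(L_k)\le x_L/2,\qquad p(H_k)\le x_H-x_L/2+3\eta .$$

Following Myerson (1981), define the virtual values $\phi(H_k)=1$ and $\phi(L_k)=\sigma_k\beta/(1+\sigma_k\beta)$, and set $\phi=0$ on other types. Let $x_i(t)$ be the probability of bidder $i$'s desired outcome. Since $\sum_k\Pr(H_k)\le1/3$, taking expectations gives

$$3\,\mathbb E_\mu R_M\le\mathbb E\sum_i\phi(t_i)x_i(t)+\eta, \tag{10}$$

where $R_M$ is in the original units.

*Benchmark.* Consider a bidder with desired outcome $k$ and rescaled value $y$. Give it score $2$ if $y=1$, score $1$ if $1/2\le y<1$ and $\sigma_k=1$, and score $0$ otherwise. The highest positive score wins, with ties broken by bidder index. The winner receives its desired outcome and pays the least value for that outcome at which it would still win.

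This deterministic mechanism is DSIC on the whole cube. It uses threshold payments, and reporting a different desired outcome can only win something worthless. On the support, it meets both payment bounds with equality for $\eta=0$. It also maximizes $\sum_i\phi(t_i)x_i(t)$ at every profile.

*Deficit.* Let $f_k(+1)$ be the learner's probability of choosing outcome $k$ when $t_k=1/2$ and all other coordinates are zero. Set $f_k(-1)=1-f_k(+1)$.

Since $(1-1/(2D))^{D-1}\ge1/2$, the probability of this profile times $|\phi(L_k)|$ is at least $\beta/(8D)$. By (10) and the pointwise optimality of the benchmark,

$$3\cdot\text{deficit}\ge\beta Z/8-\eta .$$

If $Z\ge1/8$, the deficit exceeds $\epsilon$. Proposition 3 with $w=1/(2D)$ shows that success with probability $9/10$ requires $N>D/(3\beta^2)$. This proves (a).

### C.2 Type-dependent costs: parts (b) and (c)

*Types.* Put $\Delta=32\eta$ and $W=\lfloor1/(6\Delta)\rfloor=\Theta(1/\eta)$. Call the $2W$ points $1/3+j\Delta$, for $0\le j<2W$, *costly*. They lie in $[1/3,2/3]$. Group them into $W$ pairs. A *selection* is a set $S$ containing exactly one point of each pair.

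*Outcomes and values.* There is a null outcome of value zero, and an outcome $(k,S)$ for each coordinate $k$ and each selection $S$. Only the bidder who owns coordinate $k$ values $(k,S)$, at

$$\max_{y\text{ costly},\ y\notin S}(\Delta-|t_k-y|)_+ .$$

This equals $\Delta$ at costly points outside $S$. It vanishes on $S\cup\{0,1\}$.

*Costs.* First consider profiles in which every coordinate is $0$, $1$ or costly. Every outcome costs $1/6$, except when $k$ is the only nonzero coordinate and the outcome is of the form $(k,S)$. In that case the cost is $0$ if $t_k=1$, and $1/3$ if $t_k$ is costly.

For a fixed outcome, the cost depends only on which coordinates are $0$, $1$ or costly. Profiles with different patterns are at least $1/3$ apart, so the cost is 1-Lipschitz on this finite set. Extend it to the cube by $t\mapsto\min_s\{C(s,x)+\|t-s\|_\infty\}$, with $s$ ranging over that set, and truncate at $1$. Assumption 2 holds.

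*Distributions.* Fix $\alpha,\beta\in(0,1]$. Each coordinate equals $1$ with probability $\alpha/(4D)$, is costly with probability $\alpha/(4D)$, and is zero otherwise. A costly coordinate $k$ picks a uniformly random pair $b$. It then takes the *favored* member of that pair, specified by the sign $\sigma_{k,b}$, with probability $(1+\beta)/2$, and the other member otherwise.

Let $S_k$ be the selection of favored points, and put $\pi=(1-\alpha/(2D))^{D-1}\ge1/2$.

*Benchmark.* Say that coordinate $k$ *claims* if $t_k=1$ or its owner has positive value for $(k,S_k)$. The first bidder with a claiming coordinate receives, for free, its most valuable outcome $(k,S_k)$ among its claims. If nobody claims, choose the null outcome.

This deterministic mechanism is DSIC on the cube. Whenever a bidder's report matters, truthful reporting gives it the largest available value. Its expected profit is

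$$-\frac16+\frac{\pi\alpha}{24}\cdot\frac{1+\beta}2. \tag{11}$$

*Profit of any mechanism.* Consider the profile where $t_k=1$ and all other coordinates are zero. At this profile, define:

- $a_k$, the probability of an outcome of the form $(k,S)$;
- $e_{k,y}$, the probability of such an outcome with $y\notin S$;
- $f_{k,b}(\pm1)$, the probability of such an outcome whose selection contains the corresponding member of pair $b$.

Also let $q_{k,y}$ be the probability of an outcome of the form $(k,S)$ when $t_k=y$ is costly and all other coordinates are zero.

At the first profile the bidder values every outcome at zero, so it pays nothing. The type with $t_k=y$ can therefore obtain utility $\Delta e_{k,y}$ by misreporting. Its truthful utility is at most $\Delta q_{k,y}$. Consequently

$$q_{k,y}\ge e_{k,y}-\xi,\qquad\text{where }\xi=\eta/\Delta=1/32. \tag{12}$$

For a deterministic mechanism both probabilities are $0$ or $1$, so (12) holds with $\xi=0$. By averaging, it also holds with $\xi=0$ for every universally $\eta$-DSIC mechanism.

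Let $\bar f_k$ be the average of $f_{k,b}(\sigma_{k,b})$ over the pairs $b$. Given that coordinate $k$ is costly, the mean of $e_{k,y}$ is

$$\frac{1+\beta}2(a_k-\bar f_k)+\frac{1-\beta}2\bar f_k=\frac{1+\beta}2a_k-\beta\bar f_k .$$

Revenue is at most $\Delta$, and it is zero unless some coordinate is costly. Its expectation is therefore at most $\Delta\alpha/4=8\alpha\eta$. By (12), the expected profit is at most

$$-\frac16+8\alpha\eta+\frac{\pi\alpha}{24D}\sum_k\Big(\frac{1-\beta}2a_k+\beta\bar f_k+\xi\Big).$$

Subtract this from (11), and use $a_k\le1$ and $Z=1-\frac1D\sum_k\bar f_k$. We obtain

$$\text{deficit}\ge\frac{\pi\alpha}{24}(\beta Z-\xi)-8\alpha\eta. \tag{13}$$

In both remaining parts, Proposition 3 applies with $w=\alpha/(4DW)$.

*Part (b).* Take $\beta=1$ and $\alpha=1000\epsilon$. If $Z\ge1/8$, then (13) is at least $\alpha(1/512-8\eta)>\epsilon$. Success with probability $9/10$ therefore requires

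$$N>\frac{2DW}{3\alpha}=\Omega\Big(\frac{nm}{\epsilon\eta}\Big).$$

*Part (c).* Take $\alpha=1$ and $\beta=4000\epsilon\le1/3$, and use $\xi=0$. If $Z\ge1/8$, then (13) is at least $\beta/384-8\eta>\epsilon$. Success with probability $9/10$ therefore requires

$$N>\frac{2DW}{3\beta^2}=\Omega\Big(\frac{nm}{\epsilon^2\eta}\Big).\qquad\blacksquare$$
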